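# The Optimal Power of Assisted Learning under Communication and Privacy Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two learners, Alice and Bob, hold different variables on the same subjects, and Alice wants to know whether Bob's variables improve her model. We determine how powerful her test can be when the learners may interact in any way but must respect a limit on bits per subject, or two-party differential privacy. The basis is a central limit theorem that holds for every protocol: the part of the score that is not additive across the learners is asymptotically mixed normal given any statistic Alice computes. For regular models with categorical records of full support, this yields the exact asymptotic power envelope and a convolution theorem. Both are attained by exchanging a sketch of each subject and then one sum of additive effects. In Gaussian linear regression, $R$ bits per subject retain exactly the fraction $1-4^{-R}$ of the oracle's noncentrality, however many covariates Bob holds. If Alice must keep her goal undisclosed, noisy random projections are optimal.

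**Keywords:** assisted learning, additive effects, hypothesis testing, limit experiments, differential privacy

## 1 Introduction

Measurements on the same subjects are often held by organizations that cannot pool them. In assisted learning (Xian et al., 2020), a learner Alice improves her model by exchanging statistics with such an organization, Bob. Zhang, Yang and Ding (2024) proposed a two-stage architecture for this purpose. Bob first sends a random, possibly noisy, projection of his covariates, from which Alice tests whether he is useful. The two then fit a joint model by exchanging additive effects.

Their test has the correct asymptotic level and is consistent against fixed alternatives. Consistency holds for every sketch size and every noise level, so it does not say how much power is lost, or whether another exchange would lose less. This paper asks for the largest power that **any** exchange can have against effects of order $n^{-1/2}$, which are the smallest that the pooled data can detect.

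*Example 1:* A registry holds a diagnosis and a laboratory holds a genetic marker. Each must protect its patients from the other by differential privacy. They need the sample size required to detect a given odds ratio.

*Example 2:* A sensor asks whether the readings of a remote station explain its own residuals. The link carries one bit per time point, in either direction.

Inference from separately held variables has a long history. Zhang and Berger (1988), Ahlswede and Burnashev (1990), and Han and Amari (1995) studied the variance of estimators under a rate limit. Hadar et al. (2019) bounded the quadratic risk of interactive protocols for a correlation, and Chen and Zhang (2026) found the order of communication needed for the feature-distributed lasso. Under two-party privacy, McGregor et al. (2010), Chakraborty et al. (2025), and Auddy et al. (2026) obtained rates. For testing, the known results concern error exponents (Ahlswede and Csiszár, 1986) or separation rates (Szabó et al., 2023). The closest theory of limit experiments is that of Steinberger (2024) for sequential local privacy, where each record is seen whole and used once.

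Two obstacles separate these results from an exact power envelope.

1. A message may depend on all of the sender's records, and records may be reused in any number of rounds. The likelihood of the transcript is then not a product of small factors, and the usual proof of asymptotic normality is unavailable.
2. Bounds on Fisher information or quadratic risk do not determine power. Section 2.4 gives a protocol that meets the budget on average and exceeds the envelope.

We address them with the following results.

- **A limit theorem for all protocols.** Every limit experiment available to Alice is a randomization of one with a quadratic log-likelihood and an explicit random information matrix (Theorem 1).
- **The exact envelope.** For categorical records under either budget, this matrix almost surely lies in a set defined by protocols for a single subject, and every point of the set is attained (Theorem 2). The optimal power and a convolution theorem follow (Theorem 3).
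- **Optimal tests of usefulness.** We solve the screening problem in Gaussian linear regression under a communication budget, with and without disclosure of Alice's goal (Theorem 4). We also solve it for a binary response and covariate under privacy (Corollary 1).

Section 2 develops the general theory, Section 3 treats regression models, and Section 4 concludes. Proofs are in the appendices.

## 2 Limit Experiments for Assisted Learning

Alice holds $A^n=(A_1,\dots,A_n)$ and Bob holds $B^n$. In a regression, $A_i$ contains the response and Alice's covariates. The pairs $Z_i=(A_i,B_i)$ are i.i.d. from $P_\theta$, $\theta\in\mathbb R^d$, and all spaces are standard Borel.

Fix an interior point $\theta_0$, and write $P=P_{\theta_0}$ and $\theta_{n,h}=\theta_0+h/\sqrt n$. Procedures may depend on $\theta_0$ but not on $h$. Probabilities refer to $\theta_0$ unless stated otherwise, and $\log$ has base two.

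**Condition 1.** The model is differentiable in quadratic mean at $\theta_0$. Its score $S$ satisfies $\mathbb E|S|^8<\infty$, and $J_0=\mathbb E\,SS^{\mathsf T}$ is positive definite.

**Condition 2.** The density of $P$ with respect to the product of its marginals lies between $1/\kappa$ and $\kappa$, for some finite $\kappa$.

### 2.1 Protocols and Budgets

A *protocol* starts from public randomness $M_0$, independent of the data. The learners then alternately send $M_1,\dots,M_k$, with Bob sending the last message. Each message is drawn from a density that depends on the sender's entire dataset and on the preceding $M_j$. The dominating measure may depend on the preceding $M_j$ only.

The transcript is $\Pi=(M_0,\dots,M_k)$. A *statistic of Alice* is a Euclidean-valued function of $(A^n,\Pi)$. Any randomization she needs can be included in $M_0$. We consider two budgets.

- **Communication budget $R>0$.** Each message is a word of a prefix-free binary code determined by the preceding $M_j$, and the total length never exceeds $nR$.
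- **Privacy budget $(\epsilon_A,\epsilon_B)\in(0,\infty)^2$.** Changing one of Alice's records multiplies the probability of any set of transcripts by at most $e^{\epsilon_A}$, whatever the other records are. The same holds for Bob with $\epsilon_B$.

Either budget comes with a cap $K\in\{1,2,\dots,\infty\}$ on the number of messages. If $K=\infty$, then $k$ may grow arbitrarily with $n$. If $K=1$, Alice sends nothing, so her goal stays undisclosed.

### 2.2 The Part of the Score That Is Lost

Call a probability law $q$ a *tilt* if $dq/dP$ is a function of $a$ times a function of $b$. For a tilt $q$, let $\phi_q$ be the residual of $S$ after projection in $L^2(q)$ on the additive functions $f(A)+g(B)$. Put $V(q)=\mathbb E_q\,\phi_q\phi_q^{\mathsf T}$.

List the subjects in a uniformly random order and append that order to $M_0$. This affects neither the budget nor what Alice can compute. Let
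$$
U_i=(\Pi,A_{<i},B_{>i}),
$$
and let $q_i$ be the conditional law of $Z_i$ given $U_i$. It is a tilt (Appendix A). Define
$$
\Delta_n=\frac1{\sqrt n}\sum_iS(Z_i),\qquad N_n=\frac1{\sqrt n}\sum_i\phi_{q_i}(Z_i),\qquad \mathbb J_n=J_0-\frac1n\sum_iV(q_i).
$$

**Theorem 1.** *Assume Conditions 1 and 2. Take any sequence of protocols and any tight sequence $T_n$ of statistics of Alice. Every subsequence has a further subsequence along which*
$$
(T_n,\ \Delta_n-N_n,\ \mathbb J_n,\ N_n)\to_d(T,W,\mathbb J,N).
$$
*Every such limit has the following properties.*

1. *Given $(T,W,\mathbb J)$, the law of $N$ is $\mathcal N(0,J_0-\mathbb J)$.*
2. *Under $\theta_{n,h}$, $T_n$ converges along this subsequence to the law*
$$
L_h(\cdot)=\mathbb E\big[1\{T\in\cdot\}\exp(h^{\mathsf T}W-h^{\mathsf T}\mathbb Jh/2)\big].
$$
3. *Let $G$ and $\bar J\succeq0$ be fixed matrices with $G^{\mathsf T}\mathbb JG\preceq\bar J$ almost surely. For each $h_0$ there is a Markov kernel that maps $\mathcal N(\bar Jt,\bar J)$ to $L_{h_0+Gt}$ for all $t$.*

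The theorem assumes no budget and no limit on interaction. It shows that $N_n$ acts as Gaussian noise that Alice cannot remove. The budget enters only through the possible values of $\mathbb J$.

### 2.3 An Optimal Procedure

A *sketch* is a protocol for a single subject. Let $U$ be its transcript and $q_U$ the law of $Z$ given $U$. Its *information cost* is $I(A;U\mid B)+I(B;U\mid A)$.

A sketch is *admissible* if it respects the cap $K$ and meets the relevant budget. Under the communication budget, this means information cost at most $R$, with no restriction on length. Under the privacy budget, it means that the sketch is private.

The best additive approximation of the score given the sketch is
$$
\psi=S-\phi_{q_U}=f(A,U)+g(B,U).
$$
It has mean zero, and
$$
J(U):=\mathbb E\,\psi\psi^{\mathsf T}=\mathbb E\,\psi S^{\mathsf T}=J_0-\mathbb E\,V(q_U).
$$
Let $\mathcal J$ be the closure of $\{J(U):U\text{ admissible}\}$. It is compact. It is also convex, because a public coin can choose between two sketches.

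A sketch defines the following procedure.

**Step 1:** The learners run the sketch independently for each subject. Under the communication budget they compress the $n$ runs jointly.

**Step 2:** Bob appends $\sum_ig(B_i,U^{(i)})$ to his last message, rounded or with Laplace noise, where $U^{(i)}$ is the transcript of run $i$. Alice adds $\sum_if(A_i,U^{(i)})$ and divides by $\sqrt n$.

**Condition 3.** The records take values in finite sets $\mathcal A$ and $\mathcal B$, and $P(a,b)>0$ for all $a,b$.

This implies Condition 2.

**Theorem 2.** *Assume Conditions 1 and 3, and fix either budget and any cap.*

1. *For protocols within the budget, every limit in Theorem 1 has $\mathbb J\in\mathcal J$ almost surely.*
2. *For every $J\in\mathcal J$, the procedure above, with a suitable sequence of sketches, stays within the budget and gives $T_n\to_d\mathcal N(Jh,J)$ under every $\theta_{n,h}$.*

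Now let $c^{\mathsf T}\theta$, with $c\ne0$, be the parameter of interest. It may be, for example, the coefficient of one of Bob's covariates. Put
$$
j^*=\min_{h:\ c^{\mathsf T}h=1}\ \max_{J\in\mathcal J}\ h^{\mathsf T}Jh .
$$
Let $\Phi$ be the standard normal distribution function and $z_\alpha$ its upper $\alpha$-quantile.

**Theorem 3.** *In the setting of Theorem 2, $j^*>0$, and the following hold for protocols within the budget.*

1. *Suppose a test has asymptotic level $\alpha$ at every $\theta_{n,h}$ with $c^{\mathsf T}h=0$. At every $\theta_{n,h}$ with $c^{\mathsf T}h>0$, the upper limit of its power is at most*
$$
\Phi\big(\sqrt{j^*}\,c^{\mathsf T}h-z_\alpha\big).
$$
2. *Suppose $\sqrt n(\hat\tau_n-c^{\mathsf T}\theta_{n,h})$ has the same limit law under every $\theta_{n,h}$. That law is the convolution of $\mathcal N(0,1/j^*)$ with a probability measure.*
3. *The procedure above gives a test that attains the bound in part 1 at all $h$, and an estimator whose limit law is $\mathcal N(0,1/j^*)$.*

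Thus per-subject sketches followed by one sum of additive effects are optimal among all protocols. Under privacy, the only operation needed across subjects is a noisy sum.

### 2.4 Comparison with Other Bounds

Under a rate limit, the procedure follows the scheme of Zhang and Berger (1988) and Han and Amari (1995): quantize, compress, and send empirical averages at negligible cost. The new content of Theorems 1–3 is the converse at the level of distributions.

Such a converse cannot come from a bound that depends only on the entropy or expected length of the transcript, such as that of Hadar et al. (2019). In the linear model below, with one covariate for Bob, consider spending $2R$ bits per subject with probability one half and nothing otherwise. Take $R$ small, $z_\alpha=3$, and an alternative at which the optimal one-sided power for budget $R$ is $\Phi(2-3)\approx0.16$. The randomized protocol has expected length $nR$ and power about $\Phi(2\sqrt2-3)/2\approx0.22$.

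## 3 Regression Models

### 3.1 Linear Regression

We adopt the partition of Zhang, Yang and Ding (2024). Alice holds $Y$ and $X^{(A)}=(X^{(a)},X^{(c)})$, and Bob holds $(X^{(b)},X^{(c)})$. The shared block $X^{(c)}$ may be empty. Suppose
$$
Y=X^{(A)\mathsf T}\beta^{(A)}+X^{(b)\mathsf T}\beta^{(b)}+\sigma\varepsilon ,
$$
where $(X^{(A)},X^{(b)})$ is centered, Gaussian and nondegenerate, and $\varepsilon$ is an independent standard normal variable. The parameter $\theta$ consists of the coefficients, $\sigma$, and the covariance of the covariates. Alice tests $\mathrm H_0:\beta^{(b)}=0$, and $\theta_0$ satisfies $\mathrm H_0$.

Let $p$ be the dimension of $X^{(b)}$ and $\Sigma_b=\operatorname{Cov}(X^{(b)}\mid X^{(A)})$. For a local parameter $h$ whose $\beta^{(b)}$-component is $h_b$, put $\gamma=\Sigma_b^{1/2}h_b/\sigma$. The pooled Wald test has noncentrality $|\gamma|^2$. The *maximin power* at $\lambda>0$ is
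$$
\sup\ \inf_{h:\ |\gamma|^2=\lambda}\ \liminf_n\ \mathbb E_{\theta_{n,h}}T_n .
$$
The supremum is over tests within the budget that have asymptotic level $\alpha$ whenever $\gamma=0$.

For $J\succeq0$, consider testing $\mathcal N(0,J)$ against the mixture of $\mathcal N(J\gamma,J)$ with $\gamma$ uniform on $\{|\gamma|^2=\lambda\}$. Let $\pi_J(\alpha)$ be the Neyman–Pearson power at level $\alpha$.

**Theorem 4.** *Consider the communication budget $R$.*

1. *For every $K\ge2$, including $K=\infty$, the maximin power is*
$$
\mathbb P\big\{\chi^2_p\big((1-4^{-R})\lambda\big)>\chi^2_{p,\alpha}\big\},
$$
*where $\chi_p^2(\cdot)$ is a noncentral chi-squared variable and $\chi^2_{p,\alpha}$ is the central upper $\alpha$-quantile.*
2. *For $K=1$, the maximin power is the least concave majorant of*
$$
\alpha\mapsto\max\{\pi_J(\alpha):\ 0\preceq J\prec\mathbf I,\ \det(\mathbf I-J)\ge4^{-R}\}.
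$$
*It is approached by sketches in which Bob sends a randomly rotated linear image of his covariates plus Gaussian noise.*

With interaction, one bit per subject retains 75% of the oracle's noncentrality, and two bits retain about 94%. These figures do not depend on $p$ or on the correlation between the learners' covariates.

Part 2 justifies the random projections of Zhang, Yang and Ding (2024), with suitable weights and noise. It also gives the cost of an undisclosed goal. The constraint implies $\operatorname{tr}J\le R\ln4$, so by Pinsker's inequality the power is at most $\alpha+\sqrt{\lambda R/p}$. For fixed $R$, Alice therefore needs $\lambda$ of order at least $p$ if she stays silent, whereas order $\sqrt p$ suffices if she speaks.

### 3.2 Logistic Regression

Theorem 3 covers logistic regression with categorical covariates of full support. It has a closed form when Alice holds a response $A\in\{\pm1\}$ and Bob holds a covariate $B\in\{\pm1\}$. All cell probabilities are unknown, and the target is the log odds ratio.

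For a nonnegative table $q$, let $w(q)=\{\sum_{a,b}1/q(a,b)\}^{-1}$, with $w(q)=0$ if a cell vanishes. The oracle's efficient information is $w(P)$. Let $r_A(s\mid a)$ be randomized response, which reports $s=a$ with probability $e^{\epsilon_A}/(1+e^{\epsilon_A})$, and define $r_B$ likewise. Put $P^{st}(a,b)=r_A(s\mid a)\,r_B(t\mid b)\,P(a,b)$.

**Corollary 1.**

1. *Under the privacy budget with $K\ge2$, randomized response by both learners is an optimal sketch, and $j^*=w(P)-\sum_{s,t}w(P^{st})$. For uniform $P$,*
$$
j^*/w(P)=1-\operatorname{sech}^2(\epsilon_A/2)\operatorname{sech}^2(\epsilon_B/2).
$$
2. *Under the communication budget $R\le1$, for uniform $P$ and any $K$, we have $j^*/w(P)=\tau^2$. Here $\tau\in(0,1]$ solves $1-H_2\{(1-\tau)/2\}=R$, and $H_2$ is the binary entropy.*
3. *In the setting of part 2, the smallest probability of error in guessing the sign of $\sum_iA_iB_i$ converges to $\arccos(\tau)/\pi$.*

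For uniform $P$ and $\epsilon_A=\epsilon_B=1$, the optimal efficiency is $0.38$. Combining Alice's responses with Bob's randomized covariates alone gives $0.21$.

Part 3 concerns the distributional Gap-Hamming problem, for which Chakrabarti and Regev (2012) proved an $\Omega(n)$ bound. It shows that the number of bits needed for error $\delta\in(0,1/2)$ is $\{1-H_2(\sin^2(\pi\delta/2))+o(1)\}n$.

## 4 Concluding Remarks

We have found the exact asymptotic power available to two learners under a communication or privacy budget. Whatever the protocol, the nonadditive part of the score is lost as Gaussian noise, and the additive part can be collected with one sum.

The results have limits. The attaining protocols are tuned at $\theta_0$ and are not claimed to be computationally efficient. Theorem 1 allows continuous records, but Theorems 2 and 3 are proved for categorical ones. For three or more learners, the Markov chain used in the proofs is unavailable, and the envelope remains open.

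## Appendix A. Organization and Preliminaries

Appendices B–E prove Theorems 1–4, and Appendix F proves Corollary 1. Constants $C$ do not depend on $n$ or on the protocol.

The joint density of the data and any initial part of the transcript is a product of three factors: one not involving $b^n$, one not involving $a^n$, and $\prod_lp(a_l,b_l)$. Once one record of subject $l$ is fixed, $p(a_l,b_l)$ can be absorbed into one of the first two factors. Hence, for every $j$ and every set $\mathcal S$ of subjects,
$$
A_{\mathcal S^c}\ \text{and}\ B_{\mathcal S}\ \text{are independent given}\ (M_{\le j},A_{\mathcal S},B_{\mathcal S^c}).\tag{1}
$$
For the same reason, the law of $Z_i$ given $\Pi$ and at least one record of each other subject is a tilt. Conditioning on $U_i$ is a standard device in information complexity (Braverman and Rao, 2014).

For $\tilde q\ll q$, define
$$
\mathcal D(\tilde q\|q)=\mathbb E_{\tilde q}\log\frac{\tilde q(A\mid B)}{q(A\mid B)}+\mathbb E_{\tilde q}\log\frac{\tilde q(B\mid A)}{q(B\mid A)} .
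$$
The information cost of a sketch equals $\mathbb E\,\mathcal D(q_U\|P)$. Part (b) below is the usual backfitting argument; compare Bickel et al. (1991).

**Lemma 1 (Uniform bounds for tilts).** *Under Conditions 1 and 2, every tilt $q$ satisfies the following.*

(a) $\operatorname{Var}_qu(A)+\operatorname{Var}_qv(B)\le C\,\mathbb E_q|u(A)-v(B)|^2$.

(b) *We have $\phi_q=S-f(A)-g(B)$ and $\mathbb E_q(\phi_q\mid A)=\mathbb E_q(\phi_q\mid B)=0$, with $\|f\|_r+\|g\|_r\le C\|S\|_r$ in $L^r(q)$ for $2\le r\le\infty$.*

(c) $\|\tilde q-q\|_1^2\le C\,\mathcal D(\tilde q\|q)$.

(d) *Under Condition 3, $V$ is Lipschitz on the set of tilts.*

*Proof.* The cross ratio $q(a,b)q(a',b')/\{q(a,b')q(a',b)\}$ equals that of $P$, so it is at least $\rho=\kappa^{-4}$. Clearing the denominator and integrating over $(a',b')$ gives $q\ge\rho\,q_A\otimes q_B$. This proves (a).

Write $q=\rho\,q_A\otimes q_B+(1-\rho)q'$, where $q'$ has the same marginals as $q$. Conditional expectation from one record to the other therefore contracts centered functions by $1-\rho$ in every $L^r$. For centered $S$, the equations $f=\mathbb E_q(S-g\mid A)$ and $g=\mathbb E_q(S-f\mid B)$ are then solved by iteration, with $\|f\|_r+\|g\|_r\le2\|S\|_r/\rho$. This proves (b), and shows that the solution is measurable in $q$.

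For (c), put $\delta_1=\|\tilde q-\tilde q_Aq_{B|A}\|_1$ and $\delta_2=\|\tilde q-\tilde q_Bq_{A|B}\|_1$. The contraction gives
$$
\|\tilde q_B-q_B\|_1\le\delta_1+(1-\rho)\|\tilde q_A-q_A\|_1,
$$
and the symmetric inequality. Hence $\|\tilde q-q\|_1\le\delta_1+(\delta_1+\delta_2)/\rho$, and Pinsker's inequality finishes the proof.

For (d), note that $h^{\mathsf T}V(q)h=\min_{f,g}\mathbb E_q(h^{\mathsf T}S-f-g)^2$. By (b), the minimizers are uniformly bounded once set to zero off the supports. Substituting the minimizer for one tilt into the problem for another gives the claim. ∎

## Appendix B. Proof of Theorem 1

We view the data as a Markov chain that trades Bob's records for Alice's, one at a time. Along this chain, a characteristic function factors into a forward part and a backward part, each of which changes little at a typical step. Since $\phi_{q_i}$ is centered given either record, it detects only the product of the two changes. This leads to a differential equation for the characteristic function, as in the method of Tikhomirov (1980).

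### B.1 The Markov chain

Let $\xi_i=(\Pi,A_{\le i},B_{>i})$ for $0\le i\le n$. By (1), $\xi_0,\dots,\xi_n$ is a Markov chain. Note that $\xi_{i-1}=(B_i,U_i)$ and $\xi_i=(A_i,U_i)$.

Write $S_i=S(Z_i)$, $\phi_i=\phi_{q_i}(Z_i)$, $V_i=V(q_i)$ and $\Gamma_n=n^{-1}\sum_iV_i$. By Lemma 1(b),
$$
\mathbb E(\phi_i\mid\xi_{i-1})=\mathbb E(\phi_i\mid\xi_i)=0,\qquad\|\phi_i\|_8+\|V_i\|_4\le C.\tag{2}
$$
Thus the $\phi_i$ are martingale differences, and $N_n$ and $\Gamma_n$ are bounded in $L^2$. This gives the convergent subsequences.

### B.2 The forward and backward parts

Fix $s,t\in\mathbb R^d$, a matrix $M$, and a complex function $F=F(\xi_n)$ with $|F|\le1$. Put
$$
\omega_i=\frac{t^{\mathsf T}\phi_i+s^{\mathsf T}(S_i-\phi_i)}{\sqrt n}+\frac{\operatorname{tr}(MV_i)}n,\qquad\Psi=F\prod_{j=1}^ne^{\mathrm i\omega_j}.
$$
Each $\omega_i$ is a function of $(\xi_{i-1},\xi_i)$, and $\|\omega_i\|_4\le Cn^{-1/2}$. Define
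$$
u_i=\mathbb E\Big(\prod_{j\le i}e^{\mathrm i\omega_j}\Bigm|\xi_i\Big),\qquad v_i=\mathbb E\Big(F\prod_{j>i}e^{\mathrm i\omega_j}\Bigm|\xi_i\Big).
$$
Both have modulus at most one. The Markov property gives
$$
\mathbb E(\Psi\mid\xi_{i-1},\xi_i)=u_{i-1}e^{\mathrm i\omega_i}v_i,\tag{3}
$$
as well as $u_i=\mathbb E(u_{i-1}e^{\mathrm i\omega_i}\mid\xi_i)$ and $v_{i-1}=\mathbb E(e^{\mathrm i\omega_i}v_i\mid\xi_{i-1})$.

By orthogonality,
$$
\|u_{i-1}e^{\mathrm i\omega_i}-u_i\|_2^2=\|u_{i-1}\|_2^2-\|u_i\|_2^2 .
$$
These terms sum to at most one. Since $\sum_i\|\omega_i\|_2^2\le C$, we obtain $\sum_i\|u_{i-1}-u_i\|_2^2\le C$. The same argument gives $\sum_i\|v_i-v_{i-1}\|_2^2\le C$.

Put $\bar u_i=\mathbb E(u_{i-1}\mid U_i)$, $\bar v_i=\mathbb E(v_i\mid U_i)$, $u_i'=u_{i-1}-\bar u_i$ and $v_i'=v_i-\bar v_i$. Given $U_i$, the variables $u_{i-1},v_{i-1}$ are functions of $B_i$, and $u_i,v_i$ are functions of $A_i$. Lemma 1(a) therefore gives
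$$
\sum_i\big(\|u_i'\|_2^2+\|v_i'\|_2^2\big)\le C,\qquad\text{and hence}\qquad\sum_i\big(\|u_i'\|_2+\|v_i'\|_2\big)\le C\sqrt n.\tag{4}
$$

### B.3 The differential equation

By (3) and Taylor expansion,
$$
\mathbb E\,\phi_i\Psi=\mathbb E\,\phi_iu_{i-1}v_i+\mathrm i\,\mathbb E\,\phi_i\omega_iu_{i-1}v_i+O(1/n).
$$

By (2), the first term equals $\mathbb E\,\phi_iu_i'v_i'$. Since $|u_i'|\le2$, its norm is at most
$$
\|\phi_i\|_4\|u_i'\|_4\|v_i'\|_2\le C\|u_i'\|_2^{1/2}\|v_i'\|_2 .
$$
By (4) and Hölder's inequality, these bounds sum to $O(n^{1/4})$.

In the second term, replace $u_{i-1}v_i$ by $\bar u_i\bar v_i$. The error is at most $Cn^{-1/2}(\|u_i'\|_2+\|v_i'\|_2)$, which sums to $O(1)$. Given $U_i$, the residual $\phi_i$ is orthogonal to constants and to $S_i-\phi_i$, so $\mathbb E(\phi_i\omega_i\mid U_i)=n^{-1/2}V_it$. Finally, (3) gives
$$
\big|\mathbb E\,V_i\bar u_i\bar v_i-\mathbb E\,V_i\Psi\big|\le C\big(\|u_i'\|_2+\|v_i'\|_2+n^{-1/2}\big).
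$$
Summing over $i$ and dividing by $\sqrt n$, we obtain
$$
\mathbb E\big[(N_n-\mathrm i\,\Gamma_nt)\Psi\big]=O(n^{-1/4}).\tag{5}
$$

Take $F=\exp(\mathrm ir^{\mathsf T}T_n)$. Since $N_n$ and $\Gamma_n$ are bounded in $L^2$, we may pass to the limit in (5). With $\Gamma=J_0-\mathbb J$, the variable $(N-\mathrm i\Gamma t)e^{\mathrm it^{\mathsf T}N}$ is then orthogonal to every Fourier character of $(T,W,\Gamma)$, because $r,s,M$ are arbitrary. Its conditional mean given $(T,W,\Gamma)$ therefore vanishes.

The conditional characteristic function $\chi$ of $N$ thus satisfies $\nabla\chi(t)=-\Gamma t\,\chi(t)$. Almost surely this holds for all rational $t$, and hence for all $t$ by continuity. So $\chi(t)=\exp(-t^{\mathsf T}\Gamma t/2)$, which is part 1.

### B.4 Local alternatives

The law of $\Pi$ given the data does not depend on $h$. The joint log-likelihood ratio is therefore $h^{\mathsf T}\Delta_n-h^{\mathsf T}J_0h/2+o_p(1)$. Le Cam's third lemma (van der Vaart, 1998, Theorems 6.6 and 7.2) gives the limit law
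$$
\mathbb E\big[1\{T\in\cdot\}\exp\{h^{\mathsf T}(W+N)-h^{\mathsf T}J_0h/2\}\big].
$$
Integrating out $N$ proves part 2.

For part 3, let $\mathbb E'$ denote expectation under the density $\exp(h_0^{\mathsf T}W-h_0^{\mathsf T}\mathbb Jh_0/2)$. With an independent standard normal vector $\zeta$, put
$$
X=G^{\mathsf T}(W-\mathbb Jh_0)+(\bar J-G^{\mathsf T}\mathbb JG)^{1/2}\zeta .
$$
Integrating out $\zeta$ shows that
$$
L_{h_0+Gt}(\cdot)=\mathbb E'\big[1\{T\in\cdot\}\exp(t^{\mathsf T}X-t^{\mathsf T}\bar Jt/2)\big].\tag{6}
$$
The total mass is one for every $t$, so $X\sim\mathcal N(0,\bar J)$ under $\mathbb E'$. The conditional law of $T$ given $X$ is the required kernel. ∎

## Appendix C. Proof of Theorem 2

We first give two lemmas and prove attainability. For the converse, we condition on the event that $\mathbb J_n$ lies outside $\mathcal J$, and extract from the conditioned law an admissible sketch that contradicts the definition of $\mathcal J$.

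Under Condition 3 we repeatedly use the following fact. If two laws of $(Z,U)$ are within $\eta$ in $L^1$, then their conditional laws of $Z$ given $U$ are within $2\eta$ in mean. Consequently,
$$
\mathbb E\,v(q_U)\ \text{is uniformly continuous in the law of }(Z,U)\tag{7}
$$
for every continuous function $v$ on the simplex. By Lemma 1(d), we may extend $V$ to such a function.

### C.1 Two lemmas

**Lemma 2 (Compression).** *Assume Condition 1. Let $U$ be a sketch with information cost below $R$. Let $\psi=f(A,U)+g(B,U)$ have mean zero, with $f$ and $g$ square integrable. For large $n$ there are protocols within the communication budget, with the same number of messages as $U$, such that $(T_n,\Delta_n)\to_d\mathcal N(0,\operatorname{Cov}(\psi,S))$.*

*Proof.* We use the Poisson matching lemma of Li and Anantharam (2021). It states that common randomness can assign to each density $\mu$, relative to a fixed measure, a variable $X_\mu\sim\mu$ such that
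$$
\mathbb P(X_\nu\ne X_\mu\mid X_\mu)\le\mu(X_\mu)/\nu(X_\mu).
$$

Consider message $j$ in $n$ independent runs of the sketch. Let $\mu_j$ be its joint density given the sender's records and the past. Let $\nu_j$ be its density given the receiver's records and the past.

The sender draws $(m,l)$ from $\mu_j\otimes\mathrm{Unif}\{1,\dots,2^{\ell_j}\}$ and transmits $l$. The receiver draws from $\nu_j\otimes\delta_l$. The lemma, applied for each value of $l$, bounds the probability of disagreement by $\mathbb E\min\{1,2^{-\ell_j}\mu_j(m)/\nu_j(m)\}$.

By the law of large numbers, $n^{-1}\log(\mu_j/\nu_j)$ converges to a constant $c_j$. By the chain rule, the $c_j$ sum to the information cost. Take $\ell_j=\lceil n(c_j+\eta)\rceil$ with $\eta$ small. Then, with probability tending to one, both learners hold $n$ exact runs of the sketch.

Bob appends the coordinates of $\sum_ig(B_i,U^{(i)})$, rounded to integers and clipped at $\pm n^2$. This takes $O(\log n)$ bits. The central limit theorem finishes the proof. ∎

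Let $\mathcal K_A$ be the convex set of probability vectors $x$ on $\mathcal A$ with $x(a)\le e^{\epsilon_A}x(a')$ for all $a,a'$. Define $\mathcal K_B$ likewise. Let $x(q)$ and $y(q)$ be the marginals of the probability table proportional to $q/P$, and put
$$
\operatorname{gap}(q)=\operatorname{dist}(x(q),\mathcal K_A)+\operatorname{dist}(y(q),\mathcal K_B),
$$
with $\ell_1$ distances. This function is continuous, and $\operatorname{gap}(q_U)=0$ for a private sketch.

**Lemma 3 (Repairing privacy).** *Assume Condition 3. For each $\eta>0$ there is $\eta'>0$ with the following property. Any sketch with $\mathbb E\operatorname{gap}(q_U)\le\eta'$ is within $\eta$, in the $L^1$ distance between laws of $(Z,U)$, of a sketch that has the same number of messages and is private with parameters strictly below $\epsilon_A$ and $\epsilon_B$.*

*Proof.* Work under the law $\mathbb Q_0$ of the transcript for independent uniform records. By Condition 3, the mean gap under $\mathbb Q_0$ is at most $C\eta'$.

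Let $x_j$ and $y_j$ be the posteriors of $A$ and $B$ given $M_{\le j}$. They are martingales that start at the uniform vectors, and each moves only at its owner's turns. The transcript has density $|\mathcal A||\mathcal B|\,x_k(a)y_k(b)$ given $(a,b)$, so $x_k=x(q_U)$ and $y_k=y(q_U)$.

Conversely, any such pair of simplex-valued martingales defines a sketch. Alice draws message $j$ with density $x_j(a)/x_{j-1}(a)$ relative to $\mathbb Q_0(\cdot\mid M_{<j})$, and Bob acts likewise. It therefore suffices to modify the martingales.

Fix $\zeta\in(0,1)$, and let $\tau$ be the first $j$ with $\operatorname{dist}(x_j,\mathcal K_A)>\zeta$. Doob's inequality gives $\mathbb Q_0(\tau\le k)\le C\eta'/\zeta$. Put
$$
\lambda_j=\sum_{l\le j}\mathbb Q_0(\tau=l\mid M_{<l}),\qquad e_l=(x_l-x_{l-1})1\{\tau>l\},
$$
$$
x_j'=x_0+\sum_{l\le j}1\{\lambda_l\le\zeta\}\big\{e_l-\mathbb E(e_l\mid M_{<l})\big\}.
$$
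Then $x'$ is a martingale that moves only at Alice's turns. Since $\|\mathbb E(e_l\mid M_{<l})\|_1\le2(\lambda_l-\lambda_{l-1})$, it always stays within $3\zeta$ of $\mathcal K_A$. Moreover, $\|x_k'-x_k\|_1\le2\zeta$ unless $\tau\le k$ or $\lambda_k>\zeta$. This exception has probability at most $C\eta'/\zeta^2$.

The point $x_0$ is in the relative interior of $\mathcal K_A$. Shrinking $x'$ toward $x_0$ by a factor $1/(1+C\zeta)$ thus places it in a fixed compact subset of that interior. Treat $y$ in the same way. The new sketch has strictly smaller privacy parameters, and it is within $C(\zeta+\eta'/\zeta^2)$ of the old one. Choose $\zeta$ small and then $\eta'$ smaller. ∎

### C.2 Attainability

Let $U$ be admissible. Under the communication budget, run it with probability $1-\eta$, stay silent otherwise, and apply Lemma 2.

Under the privacy budget, replace $U$ by the sketch from Lemma 3 and run that sketch independently for each subject. Its function $g$ is bounded by Lemma 1(b). Bob can therefore release his sum within his remaining budget by adding Laplace noise whose scale does not depend on $n$.

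In both cases $(T_n,\Delta_n)$ is asymptotically normal, and by (7) the covariance of $T_n$ and its cross-covariance with $\Delta_n$ are arbitrarily close to $J(U)$. A diagonal choice of sketches makes both limits equal to any given $J\in\mathcal J$. Le Cam's third lemma gives part 2.

### C.3 The converse

Conditioning on an exceptional event is a known route to strong converses (Tyagi and Watanabe, 2020). Step 1 below is a form of the pinning argument of Montanari (2008). The overlapping sets in Step 2, which remove any dependence on the number of messages, come from Braverman et al. (2013).

The set $\mathcal J$ is a countable intersection of half-spaces. So fix a symmetric matrix $M$, and put $v(q)=\operatorname{tr}\{MV(q)\}$. Let $v^*$ be the infimum of $\mathbb E\,v(q_U)$ over admissible sketches. It suffices to show that
$$
\mathcal E_n=\Big\{n^{-1}\sum_iv(q_i)<v^*-\delta\Big\}
$$
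has vanishing probability for each $\delta>0$. Suppose instead, decreasing $\delta$ if necessary, that $\mathbb P(\mathcal E_n)\ge\delta$ along a subsequence.

A tilde denotes conditioning on $\mathcal E_n$. For any collection of variables, the Kullback–Leibler divergence of their $\tilde{\mathbb P}$-law from their $\mathbb P$-law is at most $D_0=\log(1/\delta)$. So is any sum of distinct terms in a chain-rule expansion of that divergence.

Fix $m$. Cut the subjects into consecutive blocks of length $L=m^2+m$, leaving fewer than $L$ over. Independently of everything else, choose uniformly a block, an ordering of that block, $s\in\{0,\dots,m-1\}$ and $t\in\{0,\dots,m^2-1\}$. Using this ordering, assign the subjects as follows.

- $\mathcal S_A$ contains the first $t$ subjects of the block and all subjects before the block.
- $\mathcal S_{AB}$ contains the next $s$ subjects.
- The next subject is called $i$.
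- $\mathcal S_B$ contains all remaining subjects.

Let $\Xi$ consist of these choices together with $(M_0,A_{\mathcal S_A},Z_{\mathcal S_{AB}},B_{\mathcal S_B})$. Put $U=(\Xi,\Pi)$ and $Z=(A,B)=Z_i$. Let $q_U$ and $\tilde q_U$ be the laws of $Z$ given $U$ under $\mathbb P$ and $\tilde{\mathbb P}$. The first is a tilt.

**Step 1: $q_U$ is close to $q_i$.** Let $q^+$ be the law of $Z_i$ given $U$ and the records of all other subjects in the block. This conditioning refines both $U$ and $U_i$.

Because the subjects are in random order, the entropy $H(A_j\mid\Pi,B^n,A_{\mathcal S})$ with $j\notin\mathcal S$ depends only on $l=|\mathcal S|$. Call it $\eta(l)$. It is nonincreasing in $l$ and lies in $[0,\log|\mathcal A|]$.

Suppose $l_0$ subjects precede the block. By (1), the entropy of $A_i$ given $B_i$ and any of the three conditionings equals $\eta(l)$ for some $l\in[l_0,l_0+L-1]$. Hence, given the choices, the first term of $\mathbb E\,\mathcal D(q^+\|q_U)$ is at most $\eta(l_0)-\eta(l_0+L-1)$. So is the first term of $\mathbb E\,\mathcal D(q^+\|q_i)$.

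These bounds sum over the blocks to at most $\log|\mathcal A|$, and the second terms are symmetric. Lemma 1(c) now gives $\mathbb E\|q_U-q_i\|_1\to0$ as $n\to\infty$. Since $\tilde{\mathbb P}\le\mathbb P/\delta$,
$$
\limsup_n\ \tilde{\mathbb E}\,v(q_U)\le v^*-\delta.\tag{8}
$$

**Step 2: conditioning has little effect on one subject.** We claim that each of
$$
\tilde{\mathbb E}\log\frac{\tilde{\mathbb P}(B\mid A,\Xi)}{P(B\mid A)},\qquad
\tilde{\mathbb E}\log\frac{\tilde q_U(B\mid A)}{q_U(B\mid A)},\qquad
\sum_{j\ \text{sent by Alice}}\tilde I(M_j;B\mid A,\Xi,M_{<j})\tag{9}
$$
is at most $2D_0/m$, and that the same holds with the learners interchanged.

Fix the block, the value of $s+t$, and the set $\mathcal S=\mathcal S_B^c$. For each $s$, we may regard $\mathcal S_{AB}$ and $i$ as the first $s$ elements and the next element of a random ordering of the part of $\mathcal S$ in the block. The data in $(A,\Xi)$ are $(M_0,A_{\mathcal S},B_{\mathcal S^c},B_{\mathcal S_{AB}})$.

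As $s$ varies, the first quantity in (9) thus runs through distinct terms of a chain rule that reveals $B_{\mathcal S}$ one record at a time. Its sum over $s$ is at most $D_0$. The same holds for the second quantity, with $\Pi$ added to the conditioning.

The third quantity sums over $s$ to at most
$$
\sum_{j\ \text{sent by Alice}}\tilde I(M_j;B_{\mathcal S}\mid A_{\mathcal S},B_{\mathcal S^c},M_{<j}).
$$
By (1), for these $j$ the kernel $\mathbb P(M_j\in\cdot\mid A_{\mathcal S},B^n,M_{<j})$ does not depend on $B_{\mathcal S}$. Each term is therefore at most the mean divergence of the corresponding $\tilde{\mathbb P}$-kernel from this kernel. These divergences sum to at most $D_0$.

There are $m^3$ pairs $(s,t)$ and fewer than $L$ values of $s+t$. Each average is thus at most $LD_0/m^3\le2D_0/m$. For the interchanged quantities, fix $t$ and $\mathcal S_A$ instead.

The first two bounds in (9), their counterparts, and Lemma 1(c) give
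$$
\tilde{\mathbb E}\big\|\tilde{\mathbb P}(Z\in\cdot\mid\Xi)-P\big\|_1+\tilde{\mathbb E}\|\tilde q_U-q_U\|_1=O(m^{-1/2}).\tag{10}
$$

**Step 3: a sketch.** Define a sketch $U'$ as follows. Its public randomness has the $\tilde{\mathbb P}$-law of $\Xi$. Alice draws her messages from $\tilde{\mathbb P}(M_j\in\cdot\mid A,\Xi,M_{<j})$, and Bob draws his from $\tilde{\mathbb P}(M_j\in\cdot\mid B,\Xi,M_{<j})$. This sketch respects the cap.

Suppose these kernels are started from the $\tilde{\mathbb P}$-law of $(Z,\Xi)$. The divergence of the $\tilde{\mathbb P}$-law of $(Z,U)$ from the resulting law equals the third quantity in (9) plus its counterpart. By Pinsker's inequality and (10), the law of $(Z,U')$ with $Z\sim P$ is therefore within $O(m^{-1/2})$ of the $\tilde{\mathbb P}$-law of $(Z,U)$.

By (7) and (10), for each continuous $v'$ the three numbers
$$
\mathbb E\,v'(q_{U'}),\qquad\tilde{\mathbb E}\,v'(\tilde q_U),\qquad\tilde{\mathbb E}\,v'(q_U)\tag{11}
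$$
differ by $o(1)$ as $m\to\infty$, uniformly in $n$. By (8), $\mathbb E\,v(q_{U'})\le v^*-\delta/2$ for large $m$ and then large $n$. It remains to make $U'$ admissible by an arbitrarily small change.

**Step 4: the privacy budget.** Under $\mathbb P$, the other records are independent of $Z_i$. The channel from $Z_i$ to $U$ is thus a mixture of private channels, and $\operatorname{gap}(q_U)=0$. By (11), $\mathbb E\operatorname{gap}(q_{U'})\to0$ as $m\to\infty$. Lemma 3 and (7) give an admissible sketch with mean $v$ below $v^*$, a contradiction.

**Step 5: the communication budget.** Put
$$
K_A=\tilde{\mathbb E}\log\frac{\tilde{\mathbb P}(A^n\mid B^n,\Pi)}{\prod_lP(A_l\mid B_l)}\le D_0+\sum_j\tilde I(A^n;M_j\mid B^n,M_{<j}).
$$
Bob's messages contribute at most $D_0$ to the sum, as in Step 2. Alice's contribute at most their expected total length. With $K_B$ defined symmetrically, $K_A+K_B\le nR+4D_0$.

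Further conditioning shows that the first term of $\tilde{\mathbb E}\,\mathcal D(\tilde q_U\|P)$ is at most
$$
\tilde{\mathbb E}\log\frac{\tilde{\mathbb P}(A_i\mid\Pi,B^n,A_{\mathcal S_A\cup\mathcal S_{AB}})}{P(A_i\mid B_i)},
$$
where the choices are included in the conditioning. Fix $s$ and an ordering of every block. As the block and $t$ vary, these are distinct nonnegative terms of a chain rule for $K_A$. The second term is bounded through $K_B$, using the reverse order. Hence
$$
\tilde{\mathbb E}\,\mathcal D(\tilde q_U\|P)\le\frac{nR+4D_0}{\lfloor n/L\rfloor m^2}\ \longrightarrow\ R(1+1/m).
$$
The function $\mathcal D(\cdot\|P)$ is continuous, so by (11) the information cost of $U'$ is at most $R+o(1)$. Run $U'$ with probability $1-o(1)$ and stay silent otherwise. This gives an admissible sketch with mean $v$ below $v^*$, a contradiction. ∎

## Appendix D. Proof of Theorem 3

We find a least favorable direction and apply Theorem 1 along it.

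Let Bob report $B$ with a small probability and a uniform symbol otherwise. This sketch is admissible under either budget, and its channel matrix is invertible. If $h^{\mathsf T}J(U)h=0$, then $\mathbb E(h^{\mathsf T}S\mid A,U)=0$. Invertibility gives $h^{\mathsf T}S=0$, so $h=0$.

Thus $\mathcal J$ contains a positive definite matrix. The minimum defining $j^*$ is therefore positive and attained at some $h_*$. By the minimax theorem there is $J_*\in\mathcal J$ such that $(h_*,J_*)$ is a saddle point. Since $h_*$ minimizes $h^{\mathsf T}J_*h$ subject to $c^{\mathsf T}h=1$, we have $J_*h_*=j^*c$.

By Theorem 2, $h_*^{\mathsf T}\mathbb Jh_*\le j^*$ almost surely. Part 3 of Theorem 1 thus applies with $G=h_*$ and $\bar J=j^*$.

For part 1, pass to a subsequence that attains the upper limit of the power, and take $h_0=h-(c^{\mathsf T}h)h_*$. The limit is a level-$\alpha$ test of $t=0$ against $t=c^{\mathsf T}h$ in the model $\mathcal N(j^*t,j^*)$. The Neyman–Pearson lemma gives the bound.

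For part 2, take $T_n=\sqrt n(\hat\tau_n-c^{\mathsf T}\theta_0)$ and $h_0=0$. Let $\chi$ be the characteristic function of the common limit law. By (6),
$$
e^{\mathrm ist}\chi(s)=\mathbb E\exp(\mathrm isT+tX-t^2j^*/2).
$$
Both sides are entire in $t$. Setting $t=-\mathrm is/j^*$ gives $\chi(s)=e^{-s^2/(2j^*)}\,\mathbb E\,e^{\mathrm is(T-X/j^*)}$, which is the convolution.

For part 3, apply Theorem 2 with $J_*$. Then $h_*^{\mathsf T}T_n/j^*\to_d\mathcal N(c^{\mathsf T}h,1/j^*)$ for every $h$, which supplies both the test and the estimator. ∎

## Appendix E. Proof of Theorem 4

We reduce to independent records, bound $\mathbb J$ directly, and then construct the sketches.

### E.1 Reduction

Using the parameter values at $\theta_0$, put
$$
A=\frac{Y-X^{(A)\mathsf T}\beta^{(A)}}\sigma,\qquad B=\Sigma_b^{-1/2}\big\{X^{(b)}-\mathbb E(X^{(b)}\mid X^{(A)})\big\}.
$$
For the upper bounds, restrict to the submodel $A=\gamma^{\mathsf T}B/\sqrt n+\varepsilon$, which varies only the regression coefficients.

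In this submodel, $X^{(A)}$ is independent of $(A,B)$. Alice's record is a function of $(X^{(A)},A)$, and Bob's is a function of $(X^{(A)},B)$. We may therefore put all the $X_i^{(A)}$ into $M_0$ and regard $A$ and $B$ as the records. Conditions 1 and 2 then hold with $S=AB$, $J_0=\mathbf I$ and $\kappa=1$.

Under $\theta_0$, $A^n$ and $B^n$ are independent given $\Pi$. Let $\bar A_i$ and $s_i$ be the mean and variance of $A_i$ given $(\Pi,A_{<i})$. Let $\bar B_i$ and $C_i$ be the mean and covariance of $B_i$ given $(\Pi,B_{>i})$. Then
$$
\phi_i=(A_i-\bar A_i)(B_i-\bar B_i),\qquad\mathbf I-\mathbb J_n=\frac1n\sum_is_iC_i .
$$

### E.2 Upper bounds on the power

Fix $\eta>0$ and a $p\times r$ matrix $Q$ with orthonormal columns. With $\varphi$ denoting normal densities, put
$$
\mathcal L=\prod_i\frac{\varphi(A_i;\bar A_i,s_i+\eta)}{\varphi(A_i;0,1)}\cdot\frac{\varphi(Q^{\mathsf T}B_i;Q^{\mathsf T}\bar B_i,Q^{\mathsf T}C_iQ+\eta\mathbf I)}{\varphi(Q^{\mathsf T}B_i;0,\mathbf I)} .
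$$
For each fixed transcript, this function of the data has mean one under their unconditional law. Given $M_0$ there are at most $2^{nR}$ transcripts. Hence $\mathbb E\,\mathcal L\le2^{nR}$, and $2n^{-1}\ln\mathcal L\le R\ln4+o_p(1)$.

The quadratic forms from the denominators average to $1+r+o_p(1)$. Those from the numerators have conditional means at most $1$ and $r$, and bounded second moments. They average to at most $1+r+o_p(1)$, by the martingale law of large numbers applied forward for $A$ and backward for $B$. Therefore
$$
\frac1n\sum_i\big\{\ln(s_i+\eta)+\ln\det(Q^{\mathsf T}C_iQ+\eta\mathbf I)\big\}\ge-R\ln4-o_p(1).\tag{12}
$$

For part 1, let $Q$ be a unit vector. The arithmetic–geometric mean inequality gives
$$
\frac1n\sum_i(s_i+\eta)(Q^{\mathsf T}C_iQ+\eta)\ge4^{-R}-o_p(1).
$$
Since $\mathbb E(s_i+Q^{\mathsf T}C_iQ)\le2$, we may let $\eta\to0$. Using countably many $Q$, we obtain $\mathbb J\preceq(1-4^{-R})\mathbf I$ almost surely.

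By Theorem 1, every limiting power function is then that of a test in the model $\mathcal N(\sqrt{1-4^{-R}}\,\gamma,\mathbf I)$. There the chi-squared test maximizes the average power over the sphere and has constant power on it. This proves the upper bound.

For part 2, $A^n$ is independent of $(B^n,\Pi)$. Thus $s_i=1$, and $\mathbb J_n$ is a function of $(B^n,\Pi)$. Taking $Q=\mathbf I$ in (12), using the concavity of $\ln\det$, and letting $\eta\to0$ gives $\det(\mathbf I-\mathbb J)\ge4^{-R}$.

Given $(B^n,\Pi)$, the law of $\Delta_n$ is $\mathcal N(0,n^{-1}\sum_iB_iB_i^{\mathsf T})$. So $W+N$ is standard normal given $\mathbb J$. Dividing characteristic functions in part 1 of Theorem 1 shows that $\mathbb J\succeq0$ and that $W\sim\mathcal N(0,\mathbb J)$ given $\mathbb J$.

By part 2 of Theorem 1 and the Neyman–Pearson lemma, the limiting average power over the sphere is at most $\mathbb E\,\pi_{\mathbb J}\{\mathbb E(T\mid\mathbb J)\}$. Since $\mathbb E\,T\le\alpha$, Jensen's inequality bounds this by the concave majorant.

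### E.3 Attainability

We return to the full model. In direction $h$, its score is
$$
A\,(h_A^{\mathsf T}X^{(A)}+h_b^{\mathsf T}X^{(b)})/\sigma+h_\sigma(A^2-1)/\sigma
$$
plus a function of the covariates alone. Below, $\zeta$ denotes independent standard normal noise.

For part 1, let Alice send $U=\tau A+\sqrt{1-\tau^2}\,\zeta$ with $\tau^2<1-4^{-R}$. The information cost is $-\frac12\log(1-\tau^2)<R$. The function $\psi=UB$ is additive, because $B$ is a function of Bob's record minus a function of Alice's. It has covariance $\mathbf I$, and its covariance with the score is $\tau\gamma$.

Lemma 2 and Le Cam's third lemma give $T_n\to_d\mathcal N(\tau\gamma,\mathbf I)$ for every $h$, using two messages. Apply the chi-squared test and let $\tau^2\uparrow1-4^{-R}$.

For part 2, take $0\preceq J\prec\mathbf I$ with $\det(\mathbf I-J)>4^{-R}$, and put $G=\{J(\mathbf I-J)^{-1}\}^{1/2}$. Draw one public Haar orthogonal matrix $O$ for all subjects. Bob's sketch is
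$$
U=GO\,\Sigma_b^{-1/2}X^{(b)}+\zeta .
$$
Its information cost is $\frac12\log\det(\mathbf I+G^2)=-\frac12\log\det(\mathbf I-J)<R$. From $U$ and her own record, Alice computes
$$
\psi=A\,G(\mathbf I+G^2)^{-1}(GOB+\zeta).
$$
This has covariance $J$, and its covariance with the score is $JO\gamma$.

Given $O$, Lemma 2 yields $T_n\to_d\mathcal N(JO\gamma,J)$. Since $O\gamma$ is uniform on the sphere, the Neyman–Pearson test has limiting power $\pi_J(\alpha)$ at every alternative with $|\gamma|^2=\lambda$. Continuity in $J$ covers the boundary of the constraint. A public choice between two pairs $(J,\alpha)$ gives the concave majorant. ∎

## Appendix F. Proof of Corollary 1

Write $P_\theta(a,b)\propto\exp(\theta_1a+\theta_2b+\theta_3ab/4)$, so that $\theta_3$ is the log odds ratio. For a positive table $q$, the functions centered given either record are the multiples of $ab/q(a,b)$. Projecting the score on them gives $h^{\mathsf T}V(q)h=h_3^2w(q)$, and this extends to all tilts by continuity. Hence
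$$
j^*=w(P)-\inf_U\mathbb E\,w(q_U).
$$

*Part 1.* We use the decomposition into randomized responses of Kairouz et al. (2015). For a private sketch, $q_U/P=f(a)g(b)$, where $f$ is a nonnegative combination of the two functions $r_A(s\mid\cdot)$, and similarly for $g$. Thus $q_U=\sum_{s,t}\lambda_{st}(U)P^{st}$ with $\lambda_{st}\ge0$.

The four tables $P^{st}$ are linearly independent and sum to $P=\mathbb E\,q_U$. So $\mathbb E\,\lambda_{st}=1$. Since $w$ is concave and homogeneous of degree one, $\mathbb E\,w(q_U)\ge\sum_{s,t}w(P^{st})$, with equality for randomized response. For uniform $P$, we have $w(P)=1/16$ and $w(P^{st})=\operatorname{sech}^2(\epsilon_A/2)\operatorname{sech}^2(\epsilon_B/2)/64$.

*Part 2.* A tilt of the uniform law is a product law. If its squared means are $x$ and $y$, then $16w(q)=(1-x)(1-y)$ and $\mathcal D(q\|P)=\iota(x)+\iota(y)$, where
$$
\iota(x)=1-H_2\Big(\frac{1-\sqrt x}2\Big)=\frac1{\ln2}\sum_{l\ge1}\frac{x^l}{2l(2l-1)} .
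$$
The series shows that $\iota$ is increasing and convex, and that $(1-x)\iota'(x)$ is decreasing. So $u\mapsto\iota(1-e^{-u})$ is concave and vanishes at zero, and hence is subadditive.

This gives $\mathcal D(q\|P)\ge\iota\{1-16w(q)\}$. By Jensen's inequality, $1-16\,\mathbb E\,w(q_U)\le\tau^2$ for every admissible sketch. Equality holds when Bob sends $B$ flipped with probability $(1-\tau)/2$.

*Part 3.* Use the one-parameter submodel with score $AB$, and let $T_n$ be Alice's guess. By part 2 and Theorem 2, $\mathbb J\le\tau^2$ almost surely.

By Theorem 1, the limit of $\Delta_n$ can therefore be written as $X+N'$, where $N'\sim\mathcal N(0,1-\tau^2)$ is independent of $(T,X)$. Since $X+N'$ is standard normal, $X\sim\mathcal N(0,\tau^2)$. The best guess based on $(T,X)$ is the sign of $X$, which errs with probability $\arccos(\tau)/\pi$. The sign of the statistic in Appendix C.2 attains this value. ∎
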